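\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=80pt, bottom=90pt, left=70pt, right=70pt]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\qqed{\hfill $\blacksquare$}
\newcommand{\ave}[1]{\langle#1\rangle}
\newcommand{\TEST}{{\sc Testing Quadratic M${}_2$-Representability}}
\newcommand{\DECOMP}{{\sc Decomposition}}
\newcommand{\LAM}{{\sc Laminarization}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{cl*}{Claim}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Testing quadratic M${}_2$-representability of binary VCSPs\\ via peeling and gluing}
\author{Claude}
\date{Autonomous unpublished manuscript}
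\maketitle

\begin{abstract}
A binary VCSP asks for the minimum of a sum of cost functions in one or two variables.
Hirai, Iwamasa, Murota, and \v{Z}ivn\'{y} proved that one can decide in $O(n^4)$ time whether a finite-valued instance is the sum of two quadratic M-convex functions, and find the summands if it is. Here $n$ is the total size of the domains.

In this paper, we give a short self-contained proof of their theorem, with the better bound $O(n^3)$.
A greedy rule peels off the terms of a hidden laminar representation one by one.
An arbitrary solution of a 2-SAT instance then arranges these terms in a tree, by a recursion that glues stars along edges.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many discrete optimization problems can be written as a {\it valued constraint satisfaction problem (VCSP)}.
We consider the binary finite-valued case, which is already NP-hard.
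Let $D_1,\dots,D_r$ ($r\ge2$) be nonempty finite sets.
An instance is a function
\begin{align*}
F(X_1,\dots,X_r)=\sum_{p}F_p(X_p)+\sum_{p<q}F_{pq}(X_p,X_q)
\end{align*}
to be minimized, given by $F_p:D_p\to\R$ and $F_{pq}:D_p\times D_q\to\R$.

Discrete convex analysis~\cite{Murota03} supplies a class of tractable instances.
A function $g:\{0,1\}^n\to\R\cup\{+\infty\}$ is {\it M-convex} if, whenever $g(x)$ and $g(y)$ are finite and $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies
\begin{align}\label{eq:exchange}
g(x)+g(y)\ge g(x-\chi_i+\chi_j)+g(y+\chi_i-\chi_j),
\end{align}
where $\chi_1,\dots,\chi_n$ are the unit vectors.
The sum of two given M-convex functions can be minimized in polynomial time~\cite{Murota96}.

To apply this to $F$, put $n:=\sum_p|D_p|$ and identify the domains with the {\it blocks} $A_1,\dots,A_r$ of a partition of $[n]:=\{1,\dots,n\}$.
Set $a_i:=F_p(i)$ for $i\in A_p$, and $a_{ij}=a_{ji}:=F_{pq}(i,j)$ for $i\in A_p$, $j\in A_q$, $p<q$.
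Set $a_{ij}:=+\infty$ for distinct $i,j$ in one block.
Then $F$ is encoded by
\begin{align}\label{eq:f}
f(x):=
\begin{cases}
\sum_{i<j}a_{ij}x_ix_j+\sum_i a_ix_i & \text{if } \sum_i x_i=r,\\
+\infty & \text{otherwise}.
\end{cases}
\end{align}
As in~\cite{HIMZ19,Iwamasa18}, a {\it quadratic} function is one of the form~\eqref{eq:f}, with arbitrary $a_i\in\R$ and $a_{ij}\in\R\cup\{+\infty\}$.
If $f$ is the sum of two quadratic M-convex functions, then $f$ is called {\it QR-M${}_2$-convex} and $F$ is called {\it quadratic M${}_2$-representable}.
Hirai, Iwamasa, Murota, and \v{Z}ivn\'{y}~\cite[Theorem~1.1]{HIMZ19} solved the following problem in $O(n^4)$ time.
\begin{description}
\item[\underline\TEST]
\item[Given:] A binary VCSP instance $F$, encoded by $f$.
\item[Problem:] Find quadratic M-convex functions $f_1,f_2$ with $f=f_1+f_2$, or report that none exist.
\end{description}

We give a simpler proof of their theorem, which also saves a factor of $n$.
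\begin{thm}\label{thm:main}
There is an $O(n^3)$-time algorithm for \TEST.
\end{thm}
The only external result used in the proof is that 2-SAT is solvable in linear time~\cite{APT79}.
As noted in~\cite{HIMZ19}, the algorithm of~\cite{Murota96} minimizes $f_1+f_2$ in $O(nr^3+nr\log n)$ time. This gives the following.
\begin{cor}
A minimizer of a quadratic M${}_2$-representable instance can be found in $O(n^3+nr^3)$ time.
\end{cor}

\paragraph{Overview.}
We keep the plan of~\cite{HIMZ19}.
A representation theorem describes a QR-M${}_2$-convex function by a weighted laminar family.
\DECOMP\ finds the members of this family, but only up to complementation and the addition or removal of whole blocks.
\LAM\ then chooses versions of these sets that are laminar.
Each of the three parts becomes shorter.
\begin{itemize}
\item We derive the representation theorem directly from~\eqref{eq:exchange} (Section~\ref{sec:rep}).
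The argument in~\cite{HIMZ19} also needs the representation to be unique, and proves this through convex closures and total unimodularity.
We do not need uniqueness.
\item In~\cite{HIMZ19}, \DECOMP\ is solved for each pair of blocks, and the results are merged block by block by a composition operation.
We use one greedy rule for all $r$: a maximal clique of an explicit graph is always one of the sets sought (Section~\ref{sec:dec}).
\item For \LAM, we start as in~\cite{HIMZ19} from a solution of a 2-SAT instance, called an LC-labeling.
There, a special LC-labeling is constructed from a structure theory of ``special components'' and ``flowers.''
It gives a 3-locally cross-free family, which is then uncrossed.
We show by one induction that {\it every} LC-labeling yields a laminar family (Section~\ref{sec:lam}).
This is the main saving.
\end{itemize}

\paragraph{Related works.}
\begin{itemize}
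\item Quadratic M${}_2$-representability grew out of the joint winner property of Cooper and \v{Z}ivn\'{y}~\cite{CZ11} and its explanation by M-convexity in~\cite{IMZ18}.
We know of no earlier solution of the testing problem other than~\cite{HIMZ19} and its conference version.
The characterization in Theorem~\ref{thm:rep}, the relation $\sim$, the two subproblems, and LC-labelings with their 2-SAT formulation all come from~\cite{HIMZ19}.
Hirai and Iwamasa~\cite{HI19} use the \LAM\ algorithm of~\cite{HIMZ19} to reconstruct phylogenetic trees.
\item The link between quadratic M-convexity and the four-point inequality is known~\cite{HM04,Iwamasa18}.
Section~\ref{subsec:proof} reproves, along the lines of~\cite{Iwamasa18}, the part that we need.
Like~\cite{HIMZ19}, it then uses the Farris transform (see~\cite{SS03}) and places the two summands on disjoint sets of blocks.
\item The weight $\lambda$ in Section~\ref{sec:dec} is an analogue of Buneman's index of a split~\cite{Buneman71}.
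Subtracting weighted splits one at a time is familiar from split decomposition~\cite{BD92}.
\item \LAM\ is close to the recognition of graphic matroids and network matrices.
Geelen and Gerards~\cite{GG13} characterize graphic matroids by equations over GF(2), and condition (L2) below corresponds to their first family of equations.
The idea of splitting at an edge and gluing two recursively built trees goes back to Tutte~\cite{Tutte60}; see also~\cite[Section~20.1]{Schrijver86}.
Here a single LC-labeling, computed once, directs the whole recursion.
\end{itemize}

\paragraph{Notation.}
We identify a subset of $[n]$ with its characteristic vector, write $x(Z):=\sum_{i\in Z}x_i$, and put $0\cdot(+\infty)=0$.
A {\it transversal} is a set with exactly one element in each block. Thus $f$ is finite precisely on the transversals.
A family of sets is {\it laminar} if any two members are nested or disjoint.
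Families may have repeated members.
A laminar family on $[n]$ has at most $2n$ distinct members.
Running times count arithmetic operations and comparisons.

\section{Representation of QR-M${}_2$-convex functions}\label{sec:rep}
\subsection{Representation theorem}
Let $a=(a_{ij})$ be a symmetric matrix whose entries between different blocks are finite.
For $i,i'$ in one block and $j,j'$ in another, define
\begin{align*}
\Delta a(i,i';j,j'):=a_{ij}+a_{i'j'}-a_{ij'}-a_{i'j}.
\end{align*}
We write $a\simeq a'$ if $\Delta a=\Delta a'$.
For $Z\subseteq[n]$ with indicator function $1_Z$, let $J_Z$ be the matrix with entries $1_Z(i)1_Z(j)$. Then
\begin{align}\label{eq:DeltaJ}
\Delta J_Z(i,i';j,j')=\bigl(1_Z(i)-1_Z(i')\bigr)\bigl(1_Z(j)-1_Z(j')\bigr).
\end{align}

A set $X$ {\it cuts} a block $A$ if $\emptyset\ne X\cap A\ne A$.
Let $\ave{X}$ be the union of the blocks cut by $X$, and put
\begin{align*}
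X^+:=\ave{X}\cap X,\qquad X^-:=\ave{X}\setminus X.
\end{align*}
We write $X\sim Y$ if $\{X^+,X^-\}=\{Y^+,Y^-\}$.
In other words, $Y$ arises from $X$ or its complement by adding and removing uncut blocks.
By~\eqref{eq:DeltaJ}, $X\sim Y$ implies $J_X\simeq J_Y$.

\begin{thm}[cf.~\cite{HIMZ19}]\label{thm:rep}
The function $f$ encoding $F$ is QR-M${}_2$-convex if and only if its coefficient matrix satisfies
\begin{align}\label{eq:rep}
a\simeq\sum_{Z\in\cL}c(Z)J_Z
\end{align}
for a laminar family $\cL$ and positive weights $c$.
From such $\cL$ and $c$ with $|\cL|\le 2n$, two quadratic M-convex summands of $f$ can be computed in $O(n^3)$ time.
\end{thm}
We prove this in Section~\ref{subsec:proof}.

\subsection{Two subproblems}
Call a family $(X_e)_{e\in E}$ {\it laminarizable} if there is a laminar family $(Z_e)_{e\in E}$ with $Z_e\sim X_e$ for all $e$.
\begin{description}
\item[\underline\DECOMP]
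\item[Given:] The coefficient matrix $a$ of $f$.
\item[Problem:] Either report correctly that $f$ is not QR-M${}_2$-convex, or find at most $2n$ sets $X_e$ and weights $\lambda_e>0$ with $a\simeq\sum_e\lambda_eJ_{X_e}$.
If $f$ is QR-M${}_2$-convex, then $(X_e)$ must be laminarizable.
\end{description}
\begin{description}
\item[\underline\LAM]
\item[Given:] A family $(X_e)_{e\in E}$ of at most $2n$ subsets of $[n]$.
\item[Problem:] Find a laminar family $(Z_e)_{e\in E}$ with $Z_e\sim X_e$ for all $e$, or report that none exists.
\end{description}

Solve the two problems in turn.
If either reports failure, then $f$ is not QR-M${}_2$-convex.
Otherwise $a\simeq\sum_e\lambda_eJ_{Z_e}$, and Theorem~\ref{thm:rep} provides the summands.
Hence Theorem~\ref{thm:main} follows from Theorems~\ref{thm:dec} and~\ref{thm:lam}, which solve the two problems in $O(n^3)$ time.

\subsection{Proof of Theorem~\ref{thm:rep}}\label{subsec:proof}
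(If part).
Let $f_1$ be the quadratic function with matrix $\sum_Zc(Z)J_Z$ and no linear term, so that $f_1(x)=\sum_Zc(Z)\binom{x(Z)}{2}$ when $x([n])=r$.
Such functions are well known to be M-convex~\cite[Section~6.3]{Murota03}, for the following reason.
Draw $\cL$ as a rooted tree with leaf set $[n]$, each member being the set of leaves below an edge.
Given $x,y,i$ as in~\eqref{eq:exchange}, send $x(Z)-y(Z)$ units of flow up each edge, where $Z$ is the set of leaves below it.
Flow is conserved at the inner nodes, so we can follow it from $i$ to a leaf $j$ with $x_j<y_j$.
Exchanging $i$ and $j$ affects only the sets $Z$ on this path.
For these, it lowers the larger of $x(Z),y(Z)$ by one and raises the smaller by one, which does not increase $\binom{x(Z)}2+\binom{y(Z)}2$.

Put $a':=a-\sum_Zc(Z)J_Z$, and fix $o_p\in A_p$ for each $p$.
Since $a'\simeq0$, we have $a'_{ij}=a'_{io_q}+a'_{jo_p}-a'_{o_po_q}$ for $i\in A_p$, $j\in A_q$, $p\ne q$.
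Hence, on transversals, $f-f_1$ equals
\begin{align*}
f_2(x):=\sum_p\sum_{i\in A_p}\Bigl(a_i+\sum_{q\ne p}\bigl(a'_{io_q}-\tfrac12a'_{o_po_q}\bigr)\Bigr)x_i.
\end{align*}
Set $f_2:=+\infty$ elsewhere, so that $f=f_1+f_2$.
The function $f_2$ is quadratic, with quadratic coefficients $+\infty$ inside blocks and $0$ between them.
It is M-convex, since an exchange inside a block gives equality in~\eqref{eq:exchange}.
All coefficients are computed in $O(n^3)$ time.

\medskip\noindent
(Only-if part).
Let $f=f_1+f_2$ with $f_1,f_2$ quadratic and M-convex, and let $d$ be the matrix of one summand.
Any two elements of different blocks lie in a transversal, so $d$ is finite between blocks.

Call four distinct elements $i,j,k,l$ {\it extendable} if there is a set $R$ of $r-2$ further elements such that $d$ is finite on all pairs in $R\cup\{i,j,k,l\}$ that meet $R$.
In that case
\begin{align}\label{eq:4pt}
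d_{ij}+d_{kl}\ge\min\{d_{ik}+d_{jl},\ d_{il}+d_{jk}\}.
\end{align}
Indeed, if the left side is finite, apply~\eqref{eq:exchange} to $R\cup\{i,j\}$ and $R\cup\{k,l\}$ and cancel the common finite terms.
Using~\eqref{eq:4pt} also with $j$ and $l$ interchanged, we get
\begin{align}\label{eq:parallel}
d_{ij}+d_{kl}=d_{il}+d_{jk}\qquad\text{if } d_{ik}=+\infty.
\end{align}
Four elements in the union of two blocks are extendable: take one element from each other block.

Call $i$ and $j$ {\it parallel} if $i=j$ or $d_{ij}=+\infty$.
This is an equivalence relation.
Indeed, if $i\neq j$ and $d_{ik}=d_{jk}=+\infty$, then $i,j,k$ lie in one block, and~\eqref{eq:4pt} with $l$ in another block gives $d_{ij}=+\infty$.
Let $U$ be the union of the blocks that contain at least two parallel classes.

\begin{cl*}
$d\simeq\sum_{Z\in\cL}c(Z)J_Z$ for a laminar family $\cL$ of subsets of $U$ and positive weights $c$.
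\end{cl*}
\begin{proof}[Proof of Claim]
On a quadruple involving a block outside $U$, $\Delta d$ vanishes by~\eqref{eq:parallel}, and $\Delta J_Z$ vanishes for every $Z\subseteq U$.
So only quadruples in $U$ matter, and we may assume that $U$ contains at least two blocks.
Then $[n]$ has at least $r+2$ parallel classes.
Hence any four distinct elements are extendable: choose $R$ from $r-2$ classes that they miss.

Fix $o\in U$, let $N$ be its parallel class, and let $M$ be a large constant.
Put $b_j:=d_{oj}-M$ for $j\in U\setminus N$.
For $i\in N$ put $b_i:=d_{ij}-b_j$, which by~\eqref{eq:parallel} is independent of $j\in U\setminus N$.
Replacing $d_{ij}$ by $d_{ij}-b_i-b_j$ on $U$ preserves $\Delta d$ and~\eqref{eq:4pt} there.
Now $d$ is zero between $N$ and $U\setminus N$, and is positive on $U\setminus N$.
By~\eqref{eq:4pt} with $l=o$, we have $d_{ij}\ge\min\{d_{ik},d_{jk}\}$ for distinct $i,j,k\in U\setminus N$.

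Let $\alpha_1<\alpha_2<\cdots$ be the finite values of $d$ on pairs in $U\setminus N$, and put $\alpha_0:=0$.
For each $m\ge1$, the relation ``$i=j$ or $d_{ij}\ge\alpha_m$'' is an equivalence relation on $U\setminus N$.
Give each of its classes the weight $\alpha_m-\alpha_{m-1}$.
All these classes together form a laminar family.
For $i,j\in U$ in different blocks, the members containing both have total weight $d_{ij}$.
\end{proof}

Let $d^1,d^2$ and $U_1,U_2$ be the matrices $d$ and the sets $U$ for $f_1,f_2$.
The number $\Delta a(i,i';j,j')$ is an alternating sum of the values of $f$ at four transversals that agree outside the two blocks concerned.
The same holds for $f_1$ and $f_2$, so $a\simeq d^1+d^2$.
It remains to show $U_1\cap U_2=\emptyset$, since then the union of the two laminar families is laminar.

Suppose that a block lies in $U_1\cap U_2$.
A complete graph is not the union of two disconnected spanning subgraphs, so this block has two elements that are parallel for neither summand.
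Add to them one element from each of $r-2$ other blocks.
At the resulting set, $f_1$ and $f_2$ are finite while $f$ is not, a contradiction.~\qed

\section{Algorithm for \DECOMP}\label{sec:dec}
\subsection{Peeling algorithm}
Each round of the algorithm chooses an {\it anchor} in every block.
It then finds greedily a set that can be separated from the anchors, and subtracts the corresponding term from $a$.

\begin{description}
\item[Algorithm 1 (for \DECOMP):]
\item[Step 1:] If $a\simeq0$, output the recorded pairs and stop.
Otherwise, if $2n$ pairs have been recorded, report that $f$ is not QR-M${}_2$-convex and stop.
\item[Step 2:] Find a block $A_q$ and $k,l\in A_q$ such that $\varphi(u):=a_{uk}-a_{ul}$ is nonconstant on some other block.
Take $l$ as the anchor of $A_q$.
In every other block, take a minimizer of $\varphi$ as the anchor.
Write $u^*$ for the anchor of the block containing $u$, and define
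\begin{align*}
t_{uv}:=\Delta a(u,u^*;v,v^*)\qquad\text{for $u,v$ in different blocks}.
\end{align*}
\item[Step 3:] Call a set {\it positive} if $t_{uv}>0$ for all its elements $u,v$ in different blocks.
Since $t_{uk}=\varphi(u)-\varphi(u^*)$, some pair $\{u,k\}$ with $u\notin A_q$ is positive.
Extend it to an inclusion-wise maximal positive set $X$.
\item[Step 4:] Let $\lambda:=\min\{t_{uv}\mid u,v\in X\text{ in different blocks}\}$.
Record $(X,\lambda)$, update $a\leftarrow a-\lambda J_X$, and go to Step~1.~\qqed
\end{description}

\begin{thm}\label{thm:dec}
Algorithm~{\rm 1} solves \DECOMP\ and takes $O(n^3)$ time.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:dec}}
The following lemma says that a round removes whole terms from any laminar representation.
\begin{lem}\label{lem:peel}
Suppose that~\eqref{eq:rep} holds at the start of a round, with $\cL$ laminar and $c$ positive, and that the round records $(X,\lambda)$.
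Then $\cL$ has a subfamily $\cL'$ of total weight $\lambda$ such that $Z\sim X$ for all $Z\in\cL'$.
\end{lem}
\begin{proof}
Complementing all members that contain $l$ keeps the family laminar, so we may assume that no member contains $l$.
The choices in a round depend only on $\Delta a$, so we may also assume $a=\sum_Zc(Z)J_Z$.
Thus $a_{uv}$ is the total weight of the members containing $u$ and $v$, also when $u=v$.

If a member $Z$ contains $u$ and $w$ but not $v$, then every member containing $v$ and $w$ includes $Z$, and so $a_{uw}>a_{vw}$.
Hence, if $a_{uw}\le a_{vw}$, every member containing $u$ and $w$ contains $v$.
In particular $a_{uv}\ge\min\{a_{uw},a_{vw}\}$ for all $u,v,w$.
With $h(u):=a_{uk}$, we obtain two facts.
\begin{itemize}
\item[(a)] If $k,u\in Z\in\cL$ and $h(v)\ge h(u)$, then $v\in Z$.
\item[(b)] $a_{uv}\ge\min\{h(u),h(v)\}$, with equality if $h(u)\ne h(v)$.
\end{itemize}
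Since $a_{ul}=0$ for all $u$, we have $h(l)=0$ and $\varphi=h$.
So every anchor minimizes $h$ on its block, and
\begin{align}\label{eq:gap}
h(u)-h(u^*)=t_{uk}\ge\lambda\qquad(u\in X\setminus A_q).
\end{align}

Choose $i\in X$ minimizing $h(i)$, and $j\in X\setminus A_q$ maximizing $h(j^*)$.
As $h(l)=0$, we have $h(u^*)\le h(j^*)$ for all $u\in X$.
We first show
\begin{align}\label{eq:key}
h(i)-h(j^*)\ge\lambda.
\end{align}
This follows from~\eqref{eq:gap} if $h(i)=h(j)$, or if $i\notin A_q$ and $h(i^*)=h(j^*)$.
In the remaining case $h(i)<h(j)$, and either $i^*=l$ or $h(i^*)<h(j^*)$.
In particular, $i$ and $j$ lie in different blocks, and $a_{i^*j^*}=h(i^*)$.
By (b) and $h(i^*)\le h(j^*)<h(j)$, we also have $a_{ij}=h(i)$ and $a_{i^*j}=h(i^*)$.
Therefore
\begin{align*}
0<\lambda\le t_{ij}=h(i)-a_{ij^*}\le h(i)-\min\{h(i),h(j^*)\},
\end{align*}
which gives~\eqref{eq:key}.

Let $\cL'$ consist of the members that contain $k$ and $i$ but not $j^*$.
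By (a), its total weight is $h(i)-h(j^*)$, which is at least $\lambda$.
Take $Z\in\cL'$ and put $Z^\circ:=\{u\in Z\mid u^*\notin Z\}$.
By (a) and the choice of $i$ and $j$, we have $X\subseteq Z^\circ$.
By (a) again, $Z$ includes every block whose anchor it contains, so $Z^\circ\sim Z$.

Let $u,v\in Z^\circ$ lie in different blocks, and expand $t_{uv}$ by~\eqref{eq:DeltaJ}.
The member $Z$ contributes $c(Z)$.
No member contributes a negative amount: it would meet $\{u,v,u^*,v^*\}$ in $\{u,v^*\}$ or $\{u^*,v\}$, while $Z$ meets it in $\{u,v\}$, contrary to laminarity.
Thus $Z^\circ$ is positive, and the maximality of $X$ gives $X=Z^\circ\sim Z$.
Finally, take $u,v\in X$ with $t_{uv}=\lambda$.
Every $Z\in\cL'$ contributes $c(Z)$ to the same expansion, so the total weight of $\cL'$ is at most $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
(Validity).
If pairs $(X_e,\lambda_e)$ are output, then $\lambda_e>0$ and the input satisfies $a\simeq\sum_e\lambda_eJ_{X_e}$.
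Suppose that $f$ is QR-M${}_2$-convex.
By Theorem~\ref{thm:rep}, \eqref{eq:rep} holds, and merging repeated members gives $|\cL|\le2n$.
By Lemma~\ref{lem:peel}, after a round~\eqref{eq:rep} holds with the strictly smaller family $\cL\setminus\cL'$.
So the algorithm reaches $a\simeq0$ within $2n$ rounds, and every recorded set is equivalent to a member of the original $\cL$.
The output is therefore laminarizable.

(Complexity).
In Steps~1 and~2 it suffices to try one fixed $l$ in each block, because
$\Delta a(u,u';k,k')=\Delta a(u,u';k,l)-\Delta a(u,u';k',l)$.
Each $k$ is then tested in $O(n)$ time.
Subsets of positive sets are positive, so Step~3 needs one pass through $[n]$, with $O(n)$ time per element.
Thus each of the at most $2n$ rounds takes $O(n^2)$ time.
\end{proof}

\section{Algorithm for \LAM}\label{sec:lam}
Let $(X_e)_{e\in E}$ be the input, where we may assume $E\neq\emptyset$.
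We say that $e$ cuts a block if $X_e$ does.
Our aim is to arrange the indices $e$ as the edges of a tree.

\subsection{LC-labelings}
An {\it LC-labeling} assigns a sign $s(e,g)\in\{+,-\}$ to each ordered pair of distinct indices, subject to the following conditions.
\begin{itemize}
\item[(L1)] $X_e^{-s(e,g)}\cap X_g^{-s(g,e)}=\emptyset$.
\item[(L2)] $s(e,g)=s(e,g')$ whenever some block is cut by $g$ and $g'$ but not by $e$.
\end{itemize}
One may read $s(e,g)$ as the side of the edge $e$ on which $g$ is meant to lie.

\begin{lem}\label{lem:label}
A laminarizable family has an LC-labeling.
For any input, one can find an LC-labeling or decide that none exists in $O(n^3)$ time.
\end{lem}
\begin{proof}
Let $(Z_e)$ be laminar with $Z_e\sim X_e$.
Name the two sets $Z_e$ and $[n]\setminus Z_e$ as $W_e^+$ and $W_e^-$, in such a way that $X_e^\sigma\subseteq W_e^\sigma$ for both signs $\sigma$.
By laminarity, for each pair $\{e,g\}$ we can choose signs with $W_e^{-s(e,g)}\cap W_g^{-s(g,e)}=\emptyset$.
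Then (L1) holds.
A block cut by $g$ meets $W_g^{-s(g,e)}$, and hence meets $W_e^{s(e,g)}$.
If $e$ does not cut this block, then the block lies inside $W_e^{s(e,g)}$, and so it determines $s(e,g)$.
This gives (L2).

The conditions form a 2-SAT instance in the variables $s(e,g)$.
For each pair, (L1) forbids at most four sign combinations, which are found in $O(n)$ time.
For each $e$ and each block not cut by $e$, (L2) is a chain of $O(n)$ equalities.
So the instance is built in $O(n^3)$ time, and is solved within the same bound~\cite{APT79}.
\end{proof}

\subsection{Constructing a laminar family}
Consider a tree with edge set $E'\subseteq E$ in which every edge has a designated $+$-end and $-$-end.
The {\it $\sigma$-side} of an edge $e$ is the component containing its $\sigma$-end after $e$ is deleted.
A {\it realization} of $E'$ is such a tree $T$, with a map $\pi$ from $[n]$ to its nodes, such that the following holds for every $e\in E'$ and every block $A$.
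\begin{itemize}
\item[(P)] If $e$ cuts $A$, then $\pi$ maps $A\cap X_e^\sigma$ to the $\sigma$-side of $e$, for both signs $\sigma$.
Otherwise $\pi$ maps all of $A$ to one side of $e$.
\end{itemize}

Fix any LC-labeling $s$.
Call $e\in E'$ {\it outer in $E'$, with sign $\sigma$}, if $s(e,g)=\sigma$ for all $g\in E'\setminus\{e\}$.

\begin{description}
\item[Algorithm 2 (for constructing a realization):]
\item[Input:] A nonempty set $E'\subseteq E$.
\item[Step 1:] If every $e\in E'$ is outer, say with sign $\sigma_e$, then return the following star.
Its center is the $\sigma_e$-end of every edge $e$.
The map $\pi$ sends $X_e^{-\sigma_e}$ to the other end of $e$, and all remaining elements to the center.
\item[Step 2:] Otherwise choose $e\in E'$ that is not outer.
For both signs $\sigma$, recursively compute $(T^\sigma,\pi^\sigma)$ for
\begin{align*}
E^\sigma:=\{e\}\cup\{g\in E'\setminus\{e\}\mid s(e,g)=\sigma\}.
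\end{align*}
\item[Step 3:] Form $T$ from $T^+$ and $T^-$ by identifying their copies of $e$, matching ends of equal sign.
Define $\pi$ on each block $A$ as follows, and return $(T,\pi)$.
\begin{itemize}
\item If $e$ cuts $A$, use $\pi^+$ on $A\cap X_e^+$ and $\pi^-$ on $A\cap X_e^-$.
\item Otherwise, by (L2), there is a sign $\sigma$ such that no member of $E^{-\sigma}$ cuts $A$. Use $\pi^\sigma$ on $A$.~\qqed
\end{itemize}
\end{description}

The resulting tree need not agree with $s$ on every pair, and this is why an arbitrary LC-labeling suffices.
\begin{exmp}
Take the blocks $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$, and $X_e:=\{1,e\}$ for $e\in\{3,5,7\}$.
Put $s(3,5)=s(5,7)=s(7,3)=-$, and give the reversed pairs the sign $+$.
This is an LC-labeling.
No tree agrees with it, since each edge would lie between the other two.
With $e=5$ in Step~2, the star $T^+$ has $\{1,3\}$ and $\{2,6\}$ at its leaves, and $T^-$ has $\{1,5\}$ and $\{2,8\}$.
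Step~3 returns a path whose nodes carry $\{1,3\},\{4,5\},\{6,7\},\{2,8\}$ in this order.
Its edges give the laminar family $\{1,3\}\sim X_3$, $\{1,3,4,5\}\sim X_5$, $\{2,8\}\sim X_7$.~\qqed
\end{exmp}

\begin{prop}\label{prop:glue}
Algorithm~{\rm 2} returns in $O(n^3)$ time a realization of $E'$ with the following property.
\begin{itemize}
\item[{\rm ($*$)}] If $g$ is outer in $E'$ with sign $\tau$, then the $(-\tau)$-end of $g$ is a leaf.
\end{itemize}
\end{prop}
\begin{proof}
(Validity).
We use induction on $|E'|$.
In Step~1, the sets $X_e^{-\sigma_e}$ are pairwise disjoint by (L1).
So $\pi$ is well defined, and the $(-\sigma_e)$-side of $e$ receives exactly $X_e^{-\sigma_e}$.
Both (P) and ($*$) follow.

In Step~2 we have $2\le|E^\sigma|<|E'|$, so the induction hypothesis applies to $E^\sigma$.
Since $e$ is outer in $E^\sigma$ with sign $\sigma$, its $(-\sigma)$-end is a leaf of $T^\sigma$.
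The graph $T$ is a tree, in which the subtrees $T^+$ and $T^-$ share only $e$ and its ends.
Hence every $g\in E^\sigma\setminus\{e\}$ has all of $T^{-\sigma}$ on one side.

We check (P) for a block $A$.
Suppose first that $e$ cuts $A$.
Then (P) holds for $e$ by construction.
For $g\in E^\sigma\setminus\{e\}$, compare $\pi$ with $\pi^\sigma$ on $A$.
They differ only on $A\cap X_e^{-\sigma}$, which $\pi^\sigma$ maps to the leaf at the $(-\sigma)$-end of $e$.
Thus both maps send these elements into $T^{-\sigma}$, and so to the same side of $g$.
Hence (P) for $g$ is inherited from $\pi^\sigma$.

Suppose next that $e$ does not cut $A$, and that $\pi=\pi^\sigma$ on $A$ as in Step~3.
For the edges in $E^\sigma$, (P) is inherited from $\pi^\sigma$.
Any other edge does not cut $A$ and has all of $T^\sigma$ on one side, so it satisfies (P) as well.

Finally, let $g$ be outer in $E'$ with sign $\tau$.
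Then $g\ne e$, and $g$ is outer with sign $\tau$ in the set $E^\sigma$ containing it.
So its $(-\tau)$-end is a leaf of $T^\sigma$.
This leaf is not an end of $e$, and therefore remains a leaf of $T$.

(Complexity).
Since $|E^+|+|E^-|=|E'|+1$, induction shows that there are at most $2|E'|-3$ calls when $|E'|\ge2$.
Each call takes $O(n^2)$ time, apart from its recursive calls.
\end{proof}

\begin{thm}\label{thm:lam}
A family is laminarizable if and only if it has an LC-labeling, and \LAM\ can be solved in $O(n^3)$ time.
\end{thm}
\begin{proof}
Search for an LC-labeling by Lemma~\ref{lem:label}.
If there is none, the family is not laminarizable.
Otherwise Proposition~\ref{prop:glue} gives a realization $(T,\pi)$ of $E$.
Root $T$ at any node, and let $Z_e$ be the set of elements that $\pi$ maps below the edge $e$.
The family $(Z_e)$ is laminar, and (P) says that $Z_e\sim X_e$.
\end{proof}

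This completes the proof of Theorem~\ref{thm:main}.

\end{document}
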